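# Permutation invariant log-concave densities: an effective dimension of $d^{1/5}$, minimax estimation, and the suboptimality of maximum likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fixed dimension $d$, permutation invariance is typically worth a factor of $d!$ in sample size. We determine what it is worth when $d$ grows, for the class of all permutation invariant log-concave densities on $\mathbb R^d$. We show that: (i) the square root of every such density is close to a sum of functions of about $d^{1/5}$ partial sums of the sorted coordinates; (ii) for all $2\le n\le e^{cd}$, the minimax squared Hellinger risk is $\min\{1,\sqrt d/(\log n)^{5/2}\}$ up to a power of $\log d$, and is attained in time polynomial in $n$ and $d$; (iii) the sample size needed for a fixed small error is therefore $\exp(d^{1/5+o(1)})$, against at least $\exp(cd)$ without invariance; (iv) maximum likelihood, even after averaging over all permutations, needs at least $\exp(cd^{1/3})$ observations.

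## 1 Introduction

Models for sets and other unordered data are built to be permutation invariant (Zaheer et al., 2017), and a growing literature quantifies the statistical benefit of such symmetries (Bietti et al., 2021; Tahmasebi & Jegelka, 2023). Our starting point is Anonymous (n.d.), which asks how permutation invariance reduces dimension in estimation problems. That paper estimates invariant densities by averaging, builds invariant kernels by sorting, and finds that invariance divides the metric entropy of Hölder classes by $d!$.

A factor of $d!$ is the natural answer when the resolution is fine relative to the dimension. It cannot be the answer in general. For log-concave densities in a fixed dimension $d\ge4$, the minimax squared Hellinger risk is $n^{-2/(d+1)}$ up to a logarithm (Kur et al., 2019). Replacing $n$ by $n\,d!$ would predict a risk of order $d^{-2}$ from a single observation.

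Log-concave densities are a good class on which to ask what happens instead. The class has no smoothness constant or bandwidth whose scaling with $d$ could predetermine the answer. It allows strong dependence among the coordinates, and it contains the uniform distribution on every convex body.

In this paper, we determine the minimax risk $R(n,d)$ over the permutation invariant members of this class, up to a power of $\log d$:

$$
\min\Big\{1,\frac{\sqrt d}{(\log n)^{5/2}}\Big\}\ \lesssim\ R(n,d)\ \lesssim\ \frac{\sqrt d\,(\log d)^{7/2}}{(\log n)^{5/2}},\qquad 2\le n\le e^{c_0d}. \tag{1}
$$

Estimation thus becomes possible when $\log n$ passes $d^{1/5}$, up to logarithms. Without invariance, $\log n$ must be at least of order $d$. In this sense, permutation invariance reduces the dimension from $d$ to $d^{1/5}$.

Section 2 gives the structure theorem behind this reduction. Section 3 turns it into an estimator. Section 4 gives the lower bound and the metric entropy. Section 5 shows that maximum likelihood misses the exponent $1/5$.

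**Notation.** The letters $c,C$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. Throughout, $d$ exceeds a universal constant. Points are written $t=(t^1,\dots,t^d)$, their coordinate mean is $\bar t$, and $\operatorname{sort}t$ is the increasing rearrangement. The sample $t_1,\dots,t_n$ is i.i.d., and $[\,\cdot\,]$ around a condition denotes its indicator. We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

**Definition 1.1** Let $\mathcal F_d^{perm}$ be the class of upper semicontinuous log-concave densities $f$ on $\mathbb R^d$ with $f(\sigma t)=f(t)$ for all $\sigma\in S_d$. Let
$$R(n,d):=\inf_{\hat f}\sup_{f\in\mathcal F_d^{perm}}\mathbb E\,h^2(\hat f,f),$$
where $\hat f$ ranges over density-valued estimators based on $n$ observations.

## 2 Reducing the dimension with sorting

**Sorted coordinates.** If $t\sim f\in\mathcal F_d^{perm}$, then $\operatorname{sort}t$ has the log-concave density $p:=d!\,f$ on the cone
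$$\mathcal W:=\{y\in\mathbb R^d:y^1\le\dots\le y^d\}.$$
The correspondence between $f$ and $p$ preserves Hellinger distances. We use the partial sums and the gaps
$$s_k(y):=y^1+\dots+y^k,\qquad g_k(y):=y^{k+1}-y^k .$$

**Theorem 2.1** *There is a universal constant $C_0\ge1$ with the following property. Let $f\in\mathcal F_d^{perm}$ and $d^{1/5}\le m\le d$. There are functions $H_J\in L^2(\mathcal W)$, indexed by the sets $J\subset\{1,\dots,d\}$ with $|J|\le C_0m$, such that $H_J$ depends only on $(s_k)_{k\in J}$ and*
$$\Big\|\sqrt p-\sum_JH_J\Big\|_{L^2(\mathcal W)}^2\lesssim\frac{\sqrt d\,\log d}{m^{5/2}}.$$

**Sketch of the proof.** Take a block of $b$ consecutive order statistics and resample its interior uniformly, keeping its endpoints and its sum. The block moves by about its range in Euclidean norm. Moreover, the partial derivatives of $p$ are ordered, so their oscillations over disjoint blocks add up. Together, these facts show that a typical block has influence at most about $b^{5/2}/d^2$ on $\sqrt p$.

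There are about $m$ dyadic blocks longer than $d/m$. The shorter ones have total influence about $\sqrt d/m^{3/2}$. Hence most of $\sqrt p$ involves only $O(m)$ blocks at a time once $\sqrt d/m^{3/2}\ll m$, that is, once $m\gg d^{1/5}$. Section A.1 contains the details, including the treatment of the extreme order statistics.

**Related work.** Passing from total influence to low-order approximation is a standard method, used for monotone Boolean functions by Bshouty & Tamon (1996). Klivans et al. (2008) gave an analogue for convex sets under a known Gaussian measure. Both obtain order $\sqrt d$. Our decomposition is a tree-indexed variant of that of Efron & Stein (1981). Kolesnikov & Zaev (2015) show that an infinite exchangeable sequence with a uniformly log-concave law is i.i.d. Theorem 2.1 assumes neither extendibility nor uniform log-concavity.

## 3 Estimating permutation invariant densities with sorting

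**The estimator.** Set $m:=\log n/(320C_0\log d)$. If $m<d^{1/5}$, return the standard Gaussian density. Otherwise proceed in three steps.

*Standardization.* Use the first two observations to define
$$T(t):=\frac{t-\bar t\,\mathbf 1}{|t_1^1-t_1^2|}+\frac{\bar t-\bar t_1}{\sqrt d\,|\bar t_1-\bar t_2|}\,\mathbf 1 .$$
This invertible affine map commutes with permutations. Put $y_i:=\operatorname{sort}T(t_i)$ for $i\ge3$.

*Features.* A *cell* is a set $\{y:\lfloor d^7s_k(y)\rfloor=z_k\text{ for all }k\}$, where the $z_k$ are integers with $|z_k|\le d^{14}$. Let $\Omega$ be the union of the cells contained in $\mathcal W$. Let $V_m\subset L^2(\mathcal W)$ be spanned by the indicators
$$\big[\,y\in\Omega,\ \lfloor d^7s_k(y)\rfloor=z_k\text{ for all }k\in J\,\big],\qquad |J|\le C_0m. \tag{2}$$
There are at most $d^{16C_0m}=n^{1/20}$ of these. Let $\phi=(\phi_1,\dots,\phi_D)$ be an orthonormal basis of $V_m$.

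*Fitting.* Put $\gamma:=d^{-2}$, and let $\mathcal M$ be the set of symmetric $D\times D$ matrices with $M\succeq\gamma I/D$ and $\operatorname{tr}M=1$. Each $q_M:=\phi^\top M\phi$ is a density, and it is positive exactly on $\Omega$. Consider the concave function
$$\ell(M):=\frac1{n-2}\sum_{i\ge3:\ y_i\in\Omega}\log q_M(y_i).$$
Choose any $\hat M\in\mathcal M$ with
$$\max_{M\in\mathcal M}\langle\nabla\ell(\hat M),M-\hat M\rangle\le\gamma, \tag{3}$$
for example a maximizer of $\ell$. Return $\hat f(t):=|\det T|\,q_{\hat M}(\operatorname{sort}T(t))/d!$.

**Theorem 3.1** *For $2\le n\le e^d$,*
$$\sup_{f\in\mathcal F_d^{perm}}\mathbb E\,h^2(\hat f,f)\lesssim\frac{\sqrt d\,(\log d)^{7/2}}{(\log n)^{5/2}}.$$

We prove this in Section A.2. The estimator is permutation invariant, but it need not be log-concave.

**Implementation.** All cells have volume $d^{-7d}$. A cell lies in $\mathcal W$ exactly when $z_{k+1}-2z_k+z_{k-1}\ge2$ for $1\le k<d$, with $z_0=0$. Each inner product of two functions in (2) can therefore be computed by dynamic programming over the pairs $(z_{k-1},z_k)$. Orthonormalization then gives $\phi$.

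The gradient of $\ell$ is $(D/\gamma)^2$-Lipschitz on $\mathcal M$ in Frobenius norm. The Frank–Wolfe method thus reaches (3) after $O(D^2/\gamma^3)$ approximate leading-eigenvector computations (Jaggi, 2013, Theorem 2). The total cost is polynomial in $n$ and $d$ in the real-number model. The exponents are large, and we make no claim of practical efficiency.

**Related work.** Minimax rates for log-concave densities in fixed dimension were obtained by Kim & Samworth (2016) and Kur et al. (2019). The closest use of symmetry is by Xu & Samworth (2021). They obtain the dimension-free rate $n^{-4/5}$ when all level sets are dilates of a known convex body about a known center, so that a single univariate function is unknown. Here the level sets are arbitrary permutation invariant convex sets. We know of no earlier sample size bound for $\mathcal F_d^{perm}$ that is subexponential in $d$.

## 4 The limits of permutation invariance

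**Theorem 4.1** *There is a universal constant $c_0\in(0,1)$ such that, for $2\le n\le e^{c_0d}$,*
$$R(n,d)\gtrsim\min\Big\{1,\frac{\sqrt d}{(\log n)^{5/2}}\Big\}.$$

**Sketch of the proof.** A combination $\sum_kr_kg_k(\operatorname{sort}t)$ is convex in $t$ when $r$ is concave and $r_0=r_d=0$. Perturbing a parabola on $m$ blocks gives $2^m$ such functions, which we use as the boundary pieces of a convex set. We give the pieces independent Gumbel offsets. Then a constant fraction of the mass lies over pieces that are both exponentially small and well separated from the others. These pieces can be moved one at a time without detection. The argument is carried out in Section A.3.

The same exponent governs metric entropy. Let $\mathcal F_d^0$ consist of those $f\in\mathcal F_d^{perm}$ whose mean has norm at most $d^4$ and whose covariance eigenvalues lie in $[d^{-4},d^4]$. Let $N(\delta,d)$ be the least number of Hellinger balls of radius $\delta$ covering $\mathcal F_d^0$. Let $n^*(\delta,d)$ be the least $n$ with $R(n,d)\le\delta^2$.

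**Corollary 4.2** *There is a universal $\delta_0>0$ such that, for $d^{-1/2}\le\delta\le\delta_0$, both $\log n^*(\delta,d)$ and $\log\log N(\delta,d)$ lie between*
$$c\,(d/\delta^4)^{1/5}\qquad\text{and}\qquad C\,(d/\delta^4)^{1/5}(\log d)^{7/5}.$$

The proof is in Section A.4. Total variation distance lies between $h^2/2$ and $h$, so the sample size for a fixed small total variation error is also $\exp(d^{1/5+o(1)})$.

**Question.** Can the powers of $\log d$ be removed? What replaces $1/5$ when each of the $d$ coordinates is itself a point of $\mathbb R^k$?

**Related work.** Without invariance, the minimax risk is at least $cn^{-2/(d+1)}$ with $c$ universal (Kur et al., 2019, Theorem 1). This forces $\log n\gtrsim d$ at small fixed accuracy. Our proof uses Assouad's method (see Tsybakov, 2009) and the classical relation between Gumbel maxima and softmax probabilities (see Yellott, 1977). Random facets were used to build extremal convex sets by Nazarov (2003).

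## 5 Maximum likelihood with averaging

**Averaging the sample.** The most natural estimator averages the empirical measure over $S_d$ and then applies log-concave maximum likelihood. For $n\ge2$, the set
$$K_n:=\operatorname{conv}\{\sigma t_i:\sigma\in S_d,\ i\le n\}$$
almost surely has nonempty interior. The estimator then exists, is unique, and vanishes outside $K_n$ (Dümbgen et al., 2011, Theorem 2.2). By uniqueness it is invariant, so it is also the maximum likelihood estimator over $\mathcal F_d^{perm}$.

**Theorem 5.1** *Let $f_0(t)\propto e^{-\bar t}\big[\bar t\ge\sum_{a<b}|t^a-t^b|\big]$, which belongs to $\mathcal F_d^{perm}$. For $2\le n\le e^{c_0d}$, every estimator $\tilde f$ that vanishes outside $K_n$ satisfies*
$$\mathbb E_{f_0}h^2(\tilde f,f_0)\gtrsim\min\Big\{1,\frac{\sqrt d}{(\log n)^{3/2}}\Big\}.$$

Section A.5 gives the proof. For example, when $\log n\asymp d^{1/3}$, maximum likelihood has risk bounded away from zero. At the same sample size, the estimator of Section 3 has risk $O(d^{-1/3}(\log d)^{7/2})$.

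**Related work.** For each fixed $d$, unrestricted log-concave maximum likelihood is rate optimal up to logarithms (Kim & Samworth, 2016; Kur et al., 2019). Theorem 5.1 shows that the corresponding statement fails for $\mathcal F_d^{perm}$ in growing dimension.

## References

Anonymous. Permutation invariant functions: statistical tests, density estimation, and computationally efficient embedding. Manuscript under review, n.d.

Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Annals of Statistics*, 46, 2018.

A. Bietti, L. Venturi, and J. Bruna. On the sample complexity of learning under geometric stability. *NeurIPS*, 2021.

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP Probabilités et Statistiques*, 42, 2006.

S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS*, 261, 2019.

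N. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. *Journal of the ACM*, 43, 1996.

L. Dümbgen, R. Samworth, and D. Schuhmacher. Approximation by log-concave distributions, with applications to regression. *Annals of Statistics*, 39, 2011.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.

M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11, 1983.

R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 13, 1995.

A. Kim and R. Samworth. Global rates of convergence in log-concave density estimation. *Annals of Statistics*, 44, 2016.

A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

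A. Kolesnikov and D. Zaev. Exchangeable optimal transportation and log-concavity. arXiv:1511.09025, 2015.

G. Kur, Y. Dagan, and A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 24, 2018.

A. Rudi and C. Ciliberto. PSD representations for effective probability models. *NeurIPS*, 2021.

B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. *NeurIPS*, 2023.

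A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

M. Xu and R. Samworth. High-dimensional nonparametric density estimation via symmetry and shape constraints. *Annals of Statistics*, 49, 2021.

J. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15, 1977.

M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep sets. *NeurIPS*, 2017.

## A Appendix

We use the following standard facts (Lovász & Vempala, 2007, Section 5). Marginals, convolutions and survival functions of log-concave densities are log-concave. A real log-concave variable with variance one has density at most one, exceeds its mean with probability at least $1/e$, and has exponential tails with universal constants.

### A.1 Proof of Theorem 2.1

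**Lemma A.1** *Let $q\ge2$ and $a<a'$. For almost every $s\in(qa,qa')$, the polytope*
$$Q=\{y\in\mathbb R^q:a\le y^1\le\dots\le y^q\le a',\ y^1+\dots+y^q=s\}$$
*satisfies, for all smooth $u$,*
$$\int_Q|u-u_Q|\lesssim(a'-a)\int_Q\|\nabla_Qu\|.$$
*Here $u_Q$ is the mean of $u$ on $Q$, and $\nabla_Q$ is the gradient within the affine hull of $Q$.*

**Proof:** By scaling, take $a=0$ and $a'=1$. The Cheeger constant of a convex body is at least $c/M_1$, where $M_1$ is the mean distance to its centroid (Kannan et al., 1995, Theorem 5.2). By the co-area formula, it suffices to show that $M_1\le4$ for $Q$.

Let $Z$ be uniform on $\{z\in[0,1]^q:\sum_jz^j=s\}$, so that $\operatorname{sort}Z$ is uniform on $Q$. Let $F$ be the distribution function of $Z^1$, and let $F_Z$ be the empirical distribution function of $Z^1,\dots,Z^q$. The density $F'$ is log-concave on an interval $U\subset[0,1]$. Therefore $F\le F'$ to the left of its mode and $1-F\le F'$ to the right.

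Independent log-concave variables conditioned on their sum are negatively associated (Joag-Dev & Proschan, 1983, Theorem 2.8). In particular, the indicators $[Z^j\le x]$ have nonpositive covariances, and
$$\mathbb E(F_Z-F)^2\le F(1-F)/q\le F'/q .$$
The inequality $W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$ for the Wasserstein distance (Peyre, 2018, Theorem 1) reads here
$$W_2^2(F,F_Z)\le4\int_U\frac{(F_Z-F)^2}{F'} .$$
Hence $\mathbb E\,W_2^2(F,F_Z)\le4/q$; compare Bobkov & Ledoux (2019) for independent samples. For an independent copy $Z'$,
$$M_1^2\le\mathbb E\|\operatorname{sort}Z-\operatorname{sort}Z'\|^2=q\,\mathbb E\,W_2^2(F_Z,F_{Z'})\le16 .\qquad\square$$

For the next lemma, suppose that $f\in\mathcal F_d^{perm}$ is smooth with integrable gradient. For $1\le k<d$ and $0\le j\le d$, put $\langle k\rangle:=\min(k,d-k)$ and
$$\lambda_k:=\partial_kp-\partial_{k+1}p,\qquad\Lambda_k:=\int_{\mathcal W}\lambda_k,$$
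$$G(j,k):=\frac{\min(j,k)\,(d-\max(j,k))}d,\qquad r_j:=\sum_kG(j,k)\Lambda_k .$$

**Lemma A.2** *For $1\le k,l<d$:*

(a) *$\lambda_k\ge0$ on $\mathcal W$;*

(b) *$r_k>0$, and $\mathbb P_p(g_k\ge x)\le e^{-r_kx}$ for $x\ge0$;*

(c) *$r_l\ge r_k/2$ whenever $|k-l|\le\langle l\rangle$;*

(d) *$\sum_{k:\,x\le\langle k\rangle<2x}\Lambda_k/r_k\le4/x$ for $x\ge1$.*

**Proof:** (a) This is the Schur–Ostrowski condition. With $e_k$ the coordinate vectors, the function $x\mapsto f(y+x(e_k-e_{k+1}))$ is log-concave and symmetric about $g_k(y)/2\ge0$. Its derivative at zero is therefore nonnegative.

(b) Let $v_j\in\mathbb R^d$ have coordinates $[a>j]-(d-j)/d$ for $a=1,\dots,d$. Then $v_j\perp\mathbf 1$ and $\langle v_j,v_k\rangle=G(j,k)$. Comparing consecutive coordinates shows that $\nabla p+\sum_k\lambda_kv_k$ is a multiple of $\mathbf 1$. Hence
$$\langle v_j,\nabla p\rangle=-\sum_kG(j,k)\lambda_k .$$
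Since $\mathcal W+xv_j=\mathcal W\cap\{g_j\ge x\}$, we have
$$\mathbb P_p(g_j\ge x)=\int_{\mathcal W}p(y+xv_j)\,dy .$$
This function of $x$ is log-concave, equals one at zero, and has right derivative $-r_j$ there. The tail bound follows. If $r_j=0$, then every $\lambda_k$ vanishes and the function is constant, which is impossible.

(c) By (a), the sequence $(r_j)_{j=0}^d$ is concave, and it vanishes at both ends. If $k\ge l$, then $r_l\ge(l/k)r_k\ge r_k/2$. The case $k<l$ is symmetric.

(d) Split the index set into its parts with $k\le d/2$ and $k>d/2$. Within either part $S$, we have $G(k,l)\ge x/2$. Thus $r_k\ge(x/2)\sum_{l\in S}\Lambda_l$ for $k\in S$, and each part contributes at most $2/x$. $\square$

**Proof of Theorem 2.1:** Our approximant will be $P\sqrt p$, for an orthogonal projection $P$ that does not depend on $f$. Gaussian convolutions of $f$ belong to $\mathcal F_d^{perm}$ and converge to $f$ in Hellinger distance. We may therefore assume that $f$ is smooth with integrable gradient.

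*Step 1: blocks.* A *block* is an interval $B=[i,j]\subset[1,d]$ with $i=u2^l$ and $j=(u+1)2^l$ for integers $u\ge1$, $l\ge0$. Write
$$b_B:=j-i,\qquad K_B:=\{i,\dots,j-1\},\qquad x_B:=\min_{k\in K_B}\langle k\rangle .$$
The $B$-*fiber* through $y$ consists of the points of $\mathcal W$ that agree with $y$ outside the coordinates $i+1,\dots,j-1$ and have the same coordinate sum. Let $E_B$ be the orthogonal projection on $L^2(\mathcal W)$ that averages over $B$-fibers. It is the identity when $b_B\le2$.

These projections commute. If $B'\subset B$, then $B$-fibers are unions of $B'$-fibers, so $E_BE_{B'}=E_{B'}E_B=E_B$. If neither block contains the other, they share at most an endpoint, which both projections keep fixed. Their joint fibers are then products, and Fubini's theorem applies.

Put $\beta(x):=x^{4/5}d^{1/5}/m$, and note that $\beta(x)\le x$ for $x\ge1$. Call $B$ *fine* if $b_B\le\beta(x_B)$, and *coarse* otherwise. A coarse block of length $b$ has $x_B<d(bm/d)^{5/4}$. The number of such blocks is therefore at most
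$$\min\{d/b,\ 2m(bm/d)^{1/4}+2\}.$$
Summing over dyadic $b$ gives $O(m+\log d)=O(m)$ coarse blocks.

*Step 2: the influence of a fine block.* Let $I_B:=\|\sqrt p-E_B\sqrt p\|^2$ and $L:=3\log d$. Fix a fine block $B=[i,j]$ of length $b\ge4$, and put $w_B:=L\sum_{l\in K_B}1/r_l$. Since $b\le x_B$, Lemma A.2(c) gives $w_B\le2Lb/r_k$ for every $k\in K_B$.

The set $\{y^j-y^i>w_B\}$ is a union of $B$-fibers. By Lemma A.2(b), it has probability at most $bd^{-3}$. It therefore contributes at most $bd^{-3}$ to $I_B$.

On any other fiber $Q$, the gradient $\nabla_Qp$ is the vector $(\partial_ap)_{i<a<j}$ with its mean subtracted. By Lemma A.2(a), its norm is at most $\sqrt b\sum_{k\in K_B}\lambda_k$. For almost every such fiber, Lemma A.1 gives
$$\int_Q(\sqrt p-E_B\sqrt p)^2\le\int_Q(\sqrt p-\sqrt{p_Q})^2\le\int_Q|p-p_Q|\lesssim w_B\sqrt b\sum_{k\in K_B}\int_Q\lambda_k .$$
Integrating over fibers, we obtain
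$$I_B\lesssim bd^{-3}+L\,b^{3/2}\sum_{k\in K_B}\frac{\Lambda_k}{r_k}. \tag{4}$$

*Step 3: total influence.* For each $k$, at most one block of each dyadic length has $k\in K_B$. If that block is fine, its length is at most $\beta(\langle k\rangle)$. By (4) and Lemma A.2(d),
$$
\begin{aligned}
\sum_{B\text{ fine}}I_B&\lesssim\frac1d+L\sum_k\beta(\langle k\rangle)^{3/2}\frac{\Lambda_k}{r_k}\\
&\lesssim\frac1d+\frac{L\,d^{3/10}}{m^{3/2}}\sum_{l\ge0:\ 2^l\le d}2^{l/5}\ \lesssim\ \frac{\sqrt d\log d}{m^{3/2}} .
\end{aligned}\tag{5}
$$

*Step 4: truncation.* For a set $\tau$ of blocks, put
$$P_\tau:=\prod_{B\in\tau}(I-E_B)\prod_{B\notin\tau}E_B .$$
These are mutually orthogonal projections that sum to the identity, and $I_B=\sum_{\tau\ni B}\|P_\tau\sqrt p\|^2$. Let $P$ be the sum of the $P_\tau$ over those $\tau$ with at most $m$ fine blocks. By (5),
$$\|\sqrt p-P\sqrt p\|^2\le\frac1m\sum_{B\text{ fine}}I_B\lesssim\frac{\sqrt d\log d}{m^{5/2}} .$$

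Consider a retained $\tau$ with $P_\tau\ne0$. By Step 1, $|\tau|\lesssim m$. Since $(I-E_{B'})E_B=0$ for $B'\subset B$, every block containing a member of $\tau$ belongs to $\tau$. No block of length one belongs to $\tau$.

Start from the $O(\log d)$ maximal blocks, which tile $[1,d]$, and successively bisect the members of $\tau$. This produces a tiling by $O(m)$ blocks outside $\tau$. The function $P_\tau\sqrt p$ is fixed by $E_B$ for each block $B$ of the tiling. It therefore depends only on the coordinates $y^a$ at the endpoints $a$ of the tiling and on the sums between consecutive endpoints. These are determined by the $O(m)$ partial sums $s_{a-1},s_a$, where $s_0=0$. Grouping terms by this index set gives the functions $H_J$. $\square$

### A.2 Proof of Theorem 3.1

**Lemma A.3** *Let $f\in\mathcal F_d^0$ and $d^{1/5}\le m\le d$. Some unit vector $u\in V_m$ satisfies*
$$\|\sqrt p-u\|^2\lesssim\frac{\sqrt d\log d}{m^{5/2}}.$$

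**Proof:** Let $\Pi$ be the orthogonal projection onto the functions that vanish off $\Omega$ and are constant on cells. Cells are boxes in the linear coordinates $s_1,\dots,s_d$, so $\Pi H_J\in V_m$ for each $H_J$ in Theorem 2.1. We show that
$$\|\sqrt p-\Pi\sqrt p\|^2\lesssim d^{-2}. \tag{6}$$
Since $m\le d$, this gives the stated bound for the squared distance from $\sqrt p$ to $V_m$. The squared distance to the unit sphere of $V_m$ is at most twice as large.

*Mass outside $\Omega$.* A cell has diameter at most $d^{-5}$, and each gap varies by at most $4d^{-7}$ on it. Thus $y\in\mathcal W\setminus\Omega$ implies that some $|s_k|>d^7$ or some $g_k\le4d^{-7}$. The first event has probability $O(d^{-2})$, because $|s_k|\le\sqrt d\,\|t\|$ and $\mathbb E\|t\|\le2d^4$. The second has probability $O(d^{-3})$, because each difference $t^a-t^b$ with $a\ne b$ has density at most $d^2$.

*Variation within cells.* Let $f$ attain its maximum $f_{\max}$ at $t_*$. By log-concavity,
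$$\int\sqrt{f_{\max}f}\le\int f\big((t+t_*)/2\big)\,dt=2^d .$$
The closed convex set $U=\{f\ge e^{-4d}f_{\max}\}$ therefore has probability at least $1-2^de^{-2d}\ge0.9$.

Let $\mu$ be the mean of $f$. Every halfspace within distance $d^{-2}/4$ of $\mu$ has probability at least $1/e-1/4>0.1$. By separation, $U$ contains the ball of radius $d^{-2}/4$ about $\mu$. For $\eta=4d^{-3}$ and $\|w\|\le d^{-5}$, it follows that
$$f\big((1-\eta)t+\eta\mu+w\big)\ge f(t)^{1-\eta}f(\mu+w/\eta)^\eta\ge e^{-4d\eta}f(t).$$
Hence $f_-(t):=\inf_{\|w\|\le d^{-5}}f(t+w)$ satisfies
$$\int f_-\ge(1-\eta)^de^{-4d\eta}\ge1-20d^{-2}.$$
Replacing $\sqrt p$ by its infimum on each cell of $\Omega$ thus incurs a squared error of at most $\int(f-f_-)\le20d^{-2}$. This proves (6). $\square$

**Proof of Theorem 3.1:** If $m<d^{1/5}$, the claimed bound exceeds a universal constant, and there is nothing to prove. Otherwise $d^{1/5}\le m\le d$ and $n\ge d^{320}$.

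*Standardization.* By invariance, $f$ has mean $\mu\mathbf 1$ for some scalar $\mu$. Its covariance has one eigenvalue $\kappa_0^2$ on $\mathbf 1$ and one eigenvalue $\kappa_1^2$ on $\mathbf 1^\perp$. The variables
$$U_1=\frac{t_1^1-t_1^2}{\kappa_1},\qquad U_2=\frac{\sqrt d\,(\bar t_1-\bar t_2)}{\kappa_0},\qquad U_3=\frac{\sqrt d\,(\bar t_1-\mu)}{\kappa_0}$$
are centered and log-concave, with variances $2,2,1$. With probability $1-O(d^{-2})$, their absolute values all lie in $[d^{-2},d^2]$.

The image of $f$ under $T$ has covariance eigenvalues $U_1^{-2}$ and $U_2^{-2}$, and its mean has norm $|U_3/U_2|$. On the above event it belongs to $\mathcal F_d^0$. Hellinger distance is bounded and affine invariant. Conditioning on $t_1,t_2$, at a cost of $O(d^{-2})$, we may thus assume that the $y_i$ have the sorted density $p$ of a member of $\mathcal F_d^0$.

*Fitting.* The densities $q_M$ form a positive semidefinite model in the sense of Rudi & Ciliberto (2021). We use the robustness of maximum likelihood over convex models (see Baraud & Birgé, 2018), and give the short argument.

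Take $u=w^\top\phi$ from Lemma A.3. Put $q:=u^2$ and $\hat q:=q_{\hat M}$, so that $h(p,q)\le\|\sqrt p-u\|$. All ratios below are zero off $\Omega$. We have $\nabla\ell(\hat M)\succeq0$ and $\langle\nabla\ell(\hat M),\hat M\rangle\le1$. Using $M=(1-\gamma)ww^\top+\gamma I/D$ in (3) therefore gives
$$\frac1{n-2}\sum_{i\ge3}\frac{q(y_i)}{\hat q(y_i)}\le\frac{1+\gamma}{1-\gamma}. \tag{7}$$

On $\Omega$, let $\Psi:=\phi\phi^\top/\|\phi\|^2$. Then $q/q_M=\langle ww^\top,\Psi\rangle/\langle M,\Psi\rangle$, and the denominator is at least $\gamma/D$. This ratio is at most $D/\gamma$, and it is a $(D/\gamma)^2$-Lipschitz function of $\langle M,\Psi\rangle$. Both $M$ and $\Psi$ have Frobenius norm at most one. Symmetrization and the contraction inequality yield
$$\mathbb E\sup_{M\in\mathcal M}\Big|\frac1{n-2}\sum_{i\ge3}\frac{q(y_i)}{q_M(y_i)}-\int\frac{pq}{q_M}\Big|\lesssim\frac{(D/\gamma)^2}{\sqrt n}\le d^{-2}.$$
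Together with (7), this shows that $\Delta:=(\int pq/\hat q-1)_+$ has $\mathbb E\Delta\lesssim d^{-2}$.

Let $\rho:=(pq)^{1/4}$, which lies between $\sqrt p$ and $\sqrt q$. Pointwise, $|\rho-\sqrt{\hat q}|\le|\rho^2-\hat q|/\sqrt{\hat q}$. Consequently,
$$\|\rho-\sqrt{\hat q}\|^2\le\int\frac{pq}{\hat q}-2\int\sqrt{pq}+1\le\Delta+h^2(p,q).$$
Hence $h(p,\hat q)\le2h(p,q)+\sqrt\Delta$, and
$$\mathbb E\,h^2(p,\hat q)\lesssim\frac{\sqrt d\log d}{m^{5/2}}.$$
Substituting the value of $m$ completes the proof. $\square$

### A.3 Proof of Theorem 4.1

In this section and in Section A.5, let $m:=\lceil C_1\log n\rceil$ for a large universal constant $C_1$. Choose $c_0$ so small that $m\le d/4$. Put
$$b:=\lfloor d/(2m)\rfloor\ge2,\qquad\varepsilon:=c_1\min\{1,\sqrt d/m^{5/2}\},$$
where $c_1\le1$ is a small universal constant, independent of $C_1$.

Let $\varphi(x):=x(1-x^2)_+^3$ and $\varphi_l(x):=b^{-1/2}\varphi(x/b-2l+1)$ for $1\le l\le m$. The $\varphi_l$ are twice continuously differentiable and are nonzero on disjoint subsets of $(0,d)$. For $t\in\mathbb R^d$ and $\omega\in\{\pm1\}^m$, define
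$$\xi_k:=k(d-k)\,g_k(\operatorname{sort}t),\qquad\Sigma:=\sum_{k=1}^{d-1}\xi_k,$$
$$\zeta_l:=\sum_{k=1}^{d-1}\varphi_l(k)\,\xi_k,\qquad\psi_\omega:=\Sigma+\varepsilon\langle\omega,\zeta\rangle .$$
The map $t\mapsto(\xi,\bar t)$ is a linear bijection from $\mathcal W$ to $\mathbb R_+^{d-1}\times\mathbb R$. It therefore sends Lebesgue measure on $\mathbb R^d$ to a multiple of Lebesgue measure.

**Lemma A.4** *Each $\psi_\omega$ is convex and permutation invariant on $\mathbb R^d$. If the $\xi_k$ are independent standard exponentials, then the $\zeta_l$ are i.i.d., symmetric and log-concave, with variance $\asymp1$.*

**Proof:** Let $r(x):=x(d-x)\big(1+\varepsilon\sum_l\omega_l\varphi_l(x)\big)$. On $[0,d]$, we have $r''\le-2+C\varepsilon d^2b^{-5/2}\le0$ when $c_1$ is small. The weights $w_a:=r(a-1)-r(a)$ are therefore nondecreasing. Summation by parts and the rearrangement inequality give
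$$\psi_\omega(t)=\sum_aw_a(\operatorname{sort}t)^a=\max_{\sigma\in S_d}\sum_aw_at^{\sigma(a)},$$
which is convex and invariant.

For the second claim, the $\zeta_l$ use disjoint sets of the $\xi_k$ with the same coefficients. Symmetry holds because $\varphi$ is odd. The variance is $\sum_k\varphi_l(k)^2\asymp1$, uniformly in $b\ge2$. $\square$

**Proof of Theorem 4.1:** *Step 1: the family.* Fix real numbers $\Gamma_\omega$, to be chosen in Step 3. For $\theta=(\theta_\omega)_\omega$ with entries in $\{0,1\}$, let
$$f_\theta(t)\propto e^{-\bar t}\Big[\bar t\ge\max_\omega\big(\psi_\omega(t)+\varepsilon\Gamma_\omega+\varepsilon\theta_\omega\big)\Big].$$
By Lemma A.4, this function is log-concave and invariant. Define the following functions of $\xi$:
$$\Phi:=\sum_l\log(2\cosh\zeta_l),\quad\pi_\omega:=e^{\langle\omega,\zeta\rangle-\Phi},\quad X_\omega:=\frac{e^{-\Gamma_\omega}}{\pi_\omega},\quad X:=\min_\omega X_\omega .$$
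Note that $\sum_\omega\pi_\omega=1$, so $X$ is bounded.

Let $\nu$ be the probability measure on $\mathbb R_+^{d-1}$ with density proportional to $e^{-\Sigma-\varepsilon\Phi}$. Put $v:=\bar t-\Sigma-\varepsilon\Phi$. Under $f_\theta$, the pair $(\xi,v)$ has law
$$Z_\theta^{-1}e^{-v}\Big[v\ge\varepsilon\max_\omega(\theta_\omega-\log X_\omega)\Big]\,\nu(d\xi)\,dv .$$
The normalizer satisfies $Z/e\le Z_\theta\le Z$, where $Z:=\mathbb E_\nu X^\varepsilon\in(0,\infty)$. In particular, $f_\theta\in\mathcal F_d^{perm}$.

*Step 2: reduction to testing.* Put
$$A_\omega:=\{\xi:X_{\omega'}>eX_\omega\ \ \forall\omega'\ne\omega\},\qquad A_\omega^+:=\{\xi:X_{\omega'}\ge X_\omega/e\ \ \forall\omega'\ne\omega\},$$
$$\alpha_\omega:=\mathbb E_\nu(X^\varepsilon;A_\omega),\qquad\beta_\omega:=\mathbb E_\nu(X^\varepsilon;A_\omega^+)\ge\alpha_\omega .$$
Changing $\theta_\omega$ from $0$ to $1$ conditions $f_\theta$ on a smaller set. The removed part lies in $\{\xi\in A_\omega^+\}$. The two laws are therefore within total variation distance $e\beta_\omega/Z$.

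On $A_\omega$, the constraint reads $v\ge\varepsilon(\theta_\omega-\log X)$. Consider the disjoint sets
$$U_\omega:=\{\xi\in A_\omega,\ 0\le v+\varepsilon\log X<\varepsilon\}.$$
If $\theta_\omega=1$, then $U_\omega$ has probability zero. If $\theta_\omega=0$, its probability is
$$(1-e^{-\varepsilon})\alpha_\omega/Z_\theta\ \ge\ p_\omega:=\varepsilon\alpha_\omega/(2Z).$$

Given any estimator $\hat f$, let $\hat\theta_\omega:=\big[\int_{U_\omega}\hat f<p_\omega/4\big]$. The reverse triangle inequality in each $L^2(U_\omega)$ gives
$$h^2(\hat f,f_\theta)\ge\sum_\omega\frac{p_\omega}4\,[\hat\theta_\omega\ne\theta_\omega].$$
When $\theta$ is uniformly distributed, $\hat\theta_\omega$ errs with probability at least $(1-en\beta_\omega/Z)/2$. Therefore
$$R(n,d)\ge\frac{\varepsilon}{16Z}\Big(\sum_\omega\alpha_\omega-\frac{en}Z\sum_\omega\beta_\omega^2\Big). \tag{8}$$

*Step 3: the offsets.* Let the $e^{-\Gamma_\omega}$ be independent standard exponentials. For fixed $\xi$, the $X_\omega$ are then independent exponentials with rates $\pi_\omega$, and $X$ is standard exponential. Since $\varepsilon\le1$,
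$$\mathbb E_\Gamma\big(X^\varepsilon[\xi\in A_\omega]\big)=\int_0^\infty x^\varepsilon\pi_\omega e^{-\pi_\omega x-e(1-\pi_\omega)x}\,dx\gtrsim\pi_\omega,$$
$$\mathbb E_\Gamma\big(X^{2\varepsilon}[\xi\in A_\omega^+]\big)\le\int_0^\infty x^{2\varepsilon}\pi_\omega e^{-\pi_\omega x-(1-\pi_\omega)x/e}\,dx\lesssim\pi_\omega .$$
The first bound gives $\mathbb E_\Gamma\sum_\omega\alpha_\omega\gtrsim1$. Also, $\sum_\omega\alpha_\omega\le Z$, and $\mathbb E_\Gamma Z^2\le2$ by Jensen's inequality.

The second bound and Minkowski's integral inequality give $\mathbb E_\Gamma\beta_\omega^2\lesssim(\mathbb E_\nu\sqrt{\pi_\omega})^2$. Under $\nu$, the $\zeta_l$ are i.i.d. and symmetric. Writing $\pi_\pm:=e^{\pm\zeta_1}/(2\cosh\zeta_1)$, we obtain $\sum_\omega(\mathbb E_\nu\sqrt{\pi_\omega})^2=\varrho^m$, where
$$\varrho=\tfrac12\big(\mathbb E_\nu(\sqrt{\pi_+}+\sqrt{\pi_-})\big)^2\le\tfrac12\Big(1+\mathbb E_\nu\frac1{\cosh\zeta_1}\Big).$$

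The density of $\zeta_1$ under $\nu$ is the one in Lemma A.4, multiplied by $(\cosh\zeta_1)^{-\varepsilon}$ and normalized. The normalizer is at least $e^{-\mathbb E|\zeta_1|}\gtrsim1$, where the expectation is under the law in Lemma A.4. This density is thus bounded by a universal constant. It follows that $\nu(|\zeta_1|\ge c)\ge1/2$, and so $\varrho$ is bounded away from one.

By the Paley–Zygmund inequality, $\sum_\omega\alpha_\omega\ge c$ with probability bounded away from zero. Applying Markov's inequality to $Z$ and to $\sum_\omega\beta_\omega^2$, we find offsets with
$$c\le\sum_\omega\alpha_\omega\le Z\le C,\qquad\sum_\omega\beta_\omega^2\le Ce^{-cm}.$$
These constants do not depend on $C_1$. Since $n\ge2$, taking $C_1$ large makes the subtracted term in (8) at most half of the first. Hence $R(n,d)\gtrsim\varepsilon$. $\square$

### A.4 Proof of Corollary 4.2

**Proof:** The bounds on $n^*$ follow by inverting (1). The relevant sample sizes are in the permitted range because $(d/\delta^4)^{1/5}\le d^{3/5}$.

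For the upper bound on $N$, take $m=C(d/\delta^4)^{1/5}(\log d)^{2/5}$. By Lemma A.3, every $\sqrt p$ arising from $\mathcal F_d^0$ is within $\delta/2$ of the unit sphere of $V_m$. That sphere has a $\delta/2$-net of size $(C/\delta)^D$, with $D\le d^{16C_0m}$. Squaring the elements of the net gives a Hellinger cover. Hence $\log\log N(\delta,d)\lesssim m\log d$.

For the lower bound, a class with a Hellinger $\delta$-cover of size $N$ admits an estimator with squared Hellinger risk $O(\delta^2+n^{-1}\log(2N))$ (Birgé, 2006). Combined with the standardization in Section A.2, this gives
$$n^*(C\delta,d)\le3+\delta^{-2}\log\big(2N(\delta,d)\big).$$
Now apply the lower bound on $n^*$, decreasing $\delta_0$ if necessary. The term $\log(1/\delta)\le\log d$ is negligible compared with $d^{1/5}$. $\square$

### A.5 Proof of Theorem 5.1

**Proof:** The sum of the absolute differences over all pairs of coordinates equals $\Sigma$, since the $k$th gap lies between $k(d-k)$ pairs. Under $f_0$, the variables $\xi_1,\dots,\xi_{d-1}$ and $v:=\bar t-\Sigma$ are therefore independent standard exponentials.

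Draw a fresh point $t_0\sim f_0$, and let $\omega$ be the sign vector of $\zeta(t_0)$. By Lemma A.4, the function
$$\chi(t):=\psi_\omega(t)-\bar t=\varepsilon\langle\omega,\zeta(t)\rangle-v(t)$$
is convex and invariant. Hence $\chi\le\max_{1\le i\le n}\chi(t_i)$ on $K_n$.

Let $\kappa:=\mathbb E|\zeta_1|\asymp1$. The $\zeta_l$ have exponential tails, and $\omega$ is independent of the sample. By Bernstein's inequality, with probability at least $1-(n+1)e^{-cm}\ge1/2$,
$$\langle\omega,\zeta(t_0)\rangle\ge\tfrac34\kappa m\qquad\text{and}\qquad\max_{1\le i\le n}\langle\omega,\zeta(t_i)\rangle\le\tfrac14\kappa m .$$
Independently of this event, $v(t_0)<\varepsilon\kappa m/2$ with probability $\gtrsim\min\{1,\varepsilon m\}$. When both occur,
$$\chi(t_0)>\varepsilon\kappa m/4\ge\max_{1\le i\le n}\chi(t_i),$$
so $t_0\notin K_n$. Since $\tilde f$ vanishes outside $K_n$,
$$\mathbb E\,h^2(\tilde f,f_0)\ge\mathbb P(t_0\notin K_n)\gtrsim\min\{1,\varepsilon m\}\gtrsim\min\Big\{1,\frac{\sqrt d}{(\log n)^{3/2}}\Big\}.\qquad\square$$
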